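\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\z}[1]{\mathit{#1}}
\newcommand{\Non}{\mathcal{N}}
\newcommand{\Tick}{\mathcal{T}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\hist}{\mathrm{hist}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\enc}[2]{\{\mkern-4mu|\,#1\,|\mkern-4mu\}_{#2}}

\title{Completeness and impossibility in the compositional\\ verification of security protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Composition theorems for security protocols give sufficient conditions for a
composed protocol to be secure. We ask whether every secure composition has a
proof that considers one component at a time, and show that the answer depends
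on how many values are passed together.

We consider Dolev--Yao protocols over disjoint signatures, with arbitrary
equational theories, finitely many shared long-term names and unboundedly many
runs. They are connected in a tree and pass one term at a time, and single-use
inputs flow in one direction between any two neighbours. Such a composition is
secure \emph{if and only if} there is a finite contract that every component
honours in isolation. This holds for secrecy and forward secrecy when there are
no disequality tests. When no ground compound term is passed, it also holds with
such tests, and for nonce-based agreement and synchronization of two-party
components. Passed values need not be secret or unique. If moreover all inputs
are reusable, the secure chains built from a finite library of protocols form a
regular language.

Both conclusions fail when two values are passed together. There is a secure
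composition of two protocols that has no decidable contract, and there are three
fixed protocols for whose chains security is undecidable.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large security protocols are assembled from small ones, and one would like to
verify them in the same way. Andova, Cremers, Gj{\o}steen, Mauw, Mj{\o}lsnes and
Radomirovi\'c~\cite{ACGMMR} set the goal of an analysis that costs about as much
as that of the largest component. In their framework, two protocols whose
ciphertexts cannot be confused are chained by passing a value from the first to
the second. The second is then analysed alone, under one of three preconditions:
its input is secret, or is a session key, or comes from the intruder.

Three preconditions do not cover every secure composition. Let $P$ create a
secret $c$ and hand it to two runs of $Q$. Let $Q$ have three roles, which on
input $d$ send
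\[
  f(d), \qquad g(d), \qquad \enc{\enc{d}{f(d)}}{g(d)}
\]
respectively, where $f$ and $g$ are hash functions. The composition keeps $c$
secret, since no two of these messages reveal $d$. Yet $Q$ reveals its input
under each of the three preconditions, because each allows one run of every
role. In other examples disclosure is intended. A distance bounding protocol may
publish the nonce that it was given, but only after using it~\cite{SEMM}. Such a
disclosure can enable new behaviour of the first protocol, which produces new
inputs for the second, and so on without bound.

Later work has extended composition theorems to arbitrary
primitives~\cite{CC}, privacy properties~\cite{ACD}, shared state and
declassification~\cite{HMB}, and dynamic corruption~\cite{CPP}. These results
are again sufficient conditions. When their hypotheses fail, the analyst cannot
tell whether the composition is insecure, whether a better theorem is needed, or
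whether the composition is secure for a reason that cannot be seen one component
at a time.

In this paper we show that the last possibility does not occur for a broad class
of compositions. We take components over disjoint signatures, which is the
idealized form of protocol tags. They share finitely many long-term names, are
connected in a tree, and pass one term at a time. Inputs may be reusable or
single-use, and between two neighbours the single-use ones all flow the same
way. The \emph{history} of a value lists the occasions on which it is passed
between two neighbours or becomes known to the intruder. A \emph{contract} is a
finite set of histories. It says nothing about the structure of messages, or
about relations between different values. Our main theorem
(Theorem~\ref{thm:main}) states that
\begin{center}
\emph{the composition is secure if and only if\\ some contract is honoured by
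every component in isolation.}
\end{center}
It holds in two settings. The first covers secrecy and forward secrecy for
protocols without disequality tests. The second admits such tests, as well as
nonce-based agreement and synchronization claims of two-party components, and
requires that no ground compound term be passed. Both allow arbitrary equational
theories, tickets, choice and loops inside a component, and unboundedly many
runs. To our knowledge this is the first composition theorem for security
protocols with finite interfaces that is complete as well as sound.

When all inputs are reusable, there are only finitely many possible contracts.
The security of a chain of $n$ protocols with bounded interfaces is then settled
exactly by $O(n)$ questions, each about a single component
(Corollary~\ref{cor:queries}). Furthermore, the secure chains over a finite
library of protocols are recognized by a finite automaton
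(Corollary~\ref{cor:regular}).

The chaining operator of~\cite{ACGMMR} passes one value. Its authors mention in
passing that Protocol Composition Logic (PCL)~\cite{PCL} allows several. We
prove that this difference is decisive (Theorem~\ref{thm:two}). With two values,
there is a secure composition whose security cannot be proved from any decidable
description of the traffic between its components. There is also a fixed library
of three protocols for whose chains security is undecidable. Hence no algorithm
can decide the security of these chains from a finite amount of information
about each component, however that information was obtained.

\subsection*{Overview of the paper}

Section~\ref{sec:model} gives the protocol model and the security properties.
Section~\ref{sec:reasoning} defines contracts, proves soundness and
completeness, and draws the consequences for long chains.
Section~\ref{sec:limits} contains the impossibility results.
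Section~\ref{sec:related} compares our results with earlier work, and
Section~\ref{sec:conclusion} concludes.

\section{Protocols and Their Semantics}
\label{sec:model}

We keep the roles, runs and claims of~\cite{ACGMMR}, but use a more general
message algebra. As in strand spaces~\cite{THG}, the operations of the intruder
are roles too.

\subsection{Messages}
\label{sec:messages}

Fix a finite non-empty set $S$ of \emph{static names}, such as agent names and
long-term keys, and a countably infinite set $\Non$ of \emph{nonces}. Each
component $i\in\{1,\dots,n\}$ has a countable signature $\Sigma_i$ and a set
$E_i$ of equations between $\Sigma_i$-terms over variables, which does not
entail $x=y$. The signatures are pairwise disjoint. Two components may thus
encrypt under the same key, but each has its own copy of the encryption symbol,
and likewise of tupling. The \emph{message algebra} $A$ consists of the terms
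over $\bigcup_i\Sigma_i$ and $S\cup\Non$, modulo $\bigcup_i E_i$.

We use some elementary facts about a free $E_i$-algebra whose generators include
$S$. For a set $X$ of non-static generators, let $\gen{X}$ be the subalgebra
generated by $S\cup X$. Then $\gen{X}\cap\gen{Y}=\gen{X\cap Y}$, as one sees by
substituting a static name for the members of $X\setminus Y$. So every element
$v$ has a \emph{support} $\supp(v)$, the least $X$ with $v\in\gen{X}$. We call
$v$ \emph{ground} if its support is empty. A non-static generator $x$ has
support $\{x\}$. Suppose a homomorphism between two such algebras fixes $S$ and
maps $X$ injectively to non-static generators. Then it has a left inverse on
$\gen{X}$. On $\gen{X}$ it is therefore injective, maps supports to supports,
and maps non-generators to non-generators.

The next lemma is a standard fact about the combination of disjoint
theories~\cite{BS}. We recall its proof.

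\begin{lem}
\label{lem:free}
There is a partition of $A$ into $S\cup\Non,H_1,\dots,H_n$ such that, for each
$i$, the $\Sigma_i$-algebra $A$ is the free $E_i$-algebra on $A\setminus H_i$.
\end{lem}
\begin{proof}
Start with $B=S\cup\Non$ and all $H_i$ empty, and treat $i=1,\dots,n$ cyclically
forever. In a step for $i$, form the free $E_i$-algebra on $B\setminus H_i$. It
extends the algebra formed in the previous step for $i$, whose non-generators
are the current $H_i$. Add its other non-generators to $B$ and to $H_i$, as new
elements. In the limit, $B$ is the free $E_i$-algebra on $B\setminus H_i$ for
every $i$, and is generated by $S\cup\Non$ under all the operations. Any map
from $S\cup\Non$ to a model of $\bigcup_iE_i$ extends step by step to a
homomorphism on $B$. Hence $B$ is isomorphic to $A$.
\end{proof}

Thus component $i$ sees the compound terms of other components as atoms. To
describe it without reference to them, fix a countably infinite set $\Tick$ of
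\emph{placeholders}, and let $A_i$ be the free $E_i$-algebra on
$S\cup\Non\cup\Tick$. Fix an embedding $\iota_i:A\to A_i$ of $\Sigma_i$-algebras
that is the identity on $S\cup\Non$ and injects $\bigcup_{j\neq i}H_j$ into
$\Tick$.

The \emph{sort} of an element of $A$ or $A_i$ is $s$ if it is the static name
$s$, $\z{nonce}$ if it is a nonce, and $\z{opaque}$ otherwise. There are finitely
many sorts, and $\iota_i$ preserves them. A \emph{substitution} is an
endomorphism of $A_i$ that fixes $S$ and maps nonces to nonces. A
\emph{renaming} is a substitution that permutes $\Non$ and permutes $\Tick$.

\subsection{Protocol specification}

A \emph{role} of component $i$ is a finite sequence of events of the forms
\begin{gather*}
  \z{new}(x),\quad \z{read}(x),\quad \z{in}_p(x),\quad
  \z{send}(t),\quad \z{out}_p(t),\quad \z{claim}_\ell(t),\\
  \z{test}(t=t'),\quad \z{test}(t\in\Non),\quad \z{test}(t\neq t').
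\end{gather*}
The first three bind a new variable $x$. The $\Sigma_i$-terms $t,t'$ are built
from static names and previously bound variables, $\ell$ is a label, and $p$ is
a port (see below). Each event also carries a \emph{phase} from a fixed set
$\{1,\dots,F\}$, as in~\cite{BAF}. Phases serve to express forward secrecy, and
otherwise one may take $F=1$.

A \emph{protocol} is a set of roles, possibly infinite. Choice and loops are
expressed by listing all paths, and agents by listing a copy of a role for every
assignment of agents. Pattern matching is expressed by destructors and tests.
Variables range over all messages, so tickets are allowed.

Some static names and function symbols are public. The protocol of component $i$
contains, in every phase, the \emph{intruder roles}
\begin{gather*}
  \z{new}(x)\cdot\z{send}(x),\qquad \z{read}(x),\qquad \z{send}(s),\\
  \z{read}(x_1)\cdots\z{read}(x_k)\cdot\z{send}(f(x_1,\dots,x_k)),
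\end{gather*}
for public $s\in S$ and public $f\in\Sigma_i$. We assume that these roles can by
themselves send some non-ground opaque element of $A_i$, such as the hash of a
new nonce.

\begin{defn}
A \emph{system} consists of a tree with vertices $1,\dots,n$, a protocol for each
vertex, and a finite set of \emph{ports}. Each port $p$ belongs to one edge and
has a direction along it. Only the component that $p$ leaves has $\z{out}_p$
events, and only the component that it enters has $\z{in}_p$ events. Each port
is either \emph{reusable} or \emph{single-use}. All single-use ports of an edge
have the same direction.
\end{defn}

Reusable and single-use ports correspond to the trace restrictions $\chi_{IO}$
and $\chi_{IO!}$ of~\cite{ACGMMR}. To chain $P$ and $Q$, take one port for each
role name and assignment of agents, end the roles of $P$ with $\z{out}_p(c)$,
and begin those of $Q$ with $\z{in}_p(d)$. An edge without ports gives parallel
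composition. The tree restricts only the ports, since all components use the
same network. A \emph{chain} is a system whose tree is a path.

\subsection{Runs and traces}

A \emph{run event} consists of a run identifier, a role, a position in that
role, and values for the variables bound up to that position. The \emph{value}
of an event other than a test is the value of its argument. A sequence of run
events is \emph{well formed} if its phases do not decrease, the events with a
given identifier execute a prefix of one role in order under one valuation, all
tests hold, and the value of each $\z{new}$ event is a nonce.

\begin{defn}
A \emph{trace} of a system is a finite well-formed sequence of run events with
values in $A$ such that:
\begin{itemize}
\item[(T1)] distinct $\z{new}$ events have distinct values;
\item[(T2)] the value of every $\z{read}$ event has been sent earlier;
\item[(T3)] every $\z{in}_p$ event is preceded by an $\z{out}_p$ event with the
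same value. If $p$ is single-use, then no prefix has more $\z{in}_p$ events than
$\z{out}_p$ events with a given value.
\end{itemize}
\end{defn}

\subsection{Security properties}

The \emph{view} of component $i$ in a trace is obtained by keeping the events of
its roles and applying $\iota_i$ to all values. We consider properties of views.
They are the analogue of the protocol-centric properties of~\cite{ACGMMR}, and
they include secrecy because the intruder roles belong to the component.

\begin{defn}
Each component $i$ has an \emph{attack set} $\z{Bad}_i$. This is a set of finite
sequences of its run events, with values in $A_i$, that is closed under
renamings. The system is \emph{secure} if there is no trace and no $i$ such that
the view of $i$ lies in $\z{Bad}_i$.

An attack set is \emph{positive} if it is closed under substitutions and under
inserting the events of further runs. It is \emph{stable} if it is closed under
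inserting the events of further runs all of whose values have supports disjoint
from the supports of the values already present.
\end{defn}

\begin{exmp}
A secrecy claim $\ell$ fails when a $\z{claim}_\ell$ event and a $\z{read}$ event
have the same value. This attack set is positive, and hence stable. For forward
secrecy, place the claim in phase~1 and add roles that send long-term keys in
phase~2.

Failure of session uniqueness is stable. For a two-party protocol, failure of
agreement or of synchronization~\cite{CMV}, injective or not, is stable provided
one of the values that the partners must share is always non-ground. This is
what we mean by \emph{nonce-based}. Indeed, a partner then has a generator in
common with the claiming run, so none of the inserted runs is a partner.
\end{exmp}

\section{Reasoning with contracts}
\label{sec:reasoning}

We first define what it means to run a component in isolation under a contract.
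We then prove soundness, bound the number of times a value has to be passed, and
prove completeness.

\subsection{Components in isolation}

A \emph{letter} of the edge $e=\{i,j\}$ consists of a phase and either a port of
$e$ or one of the symbols $K_{ij},K_{ji}$. The symbol $K_{ij}$ is directed from
$i$ to $j$, and tells $j$ that the intruder knows a value. A \emph{transfer} is a
letter together with a value. It is an \emph{export} of the component that the
letter leaves, and an \emph{import} of the other.

A \emph{slot} of a sequence is a pair $(e,v)$ such that the sequence transfers
$v$ on $e$. Its \emph{history} is the sort of $v$ followed by the letters of
these transfers, in order. We write $\hist(\beta)$ for the set of histories of
all slots in all prefixes of $\beta$.

A \emph{threshold} $N$ assigns a positive integer $N_p$ to every port, with
$N_p=1$ if $p$ is reusable. Once a value has been passed $N_p$ times through $p$,
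we stop counting and allow it to be used any number of times.

\begin{defn}
\label{def:local}
A \emph{local trace} of component $i$, for the threshold $N$, is a finite
sequence of its run events and of transfers on its edges, with values in $A_i$.
Phases do not decrease, the run events form a well-formed sequence, and the
following conditions hold.
\begin{itemize}
\item[(L1)] A $\z{new}$ event \emph{introduces} its value. If the first transfer
of a slot $(e,v)$ is an import and $v\notin S$, then $v$ is a generator and this
import \emph{introduces} it. No generator is introduced twice.
\item[(L2)] A value that is read, or exported with a $K$ letter, has earlier been
sent, or imported with a $K$ letter.
\item[(L3)] No prefix has more exports of $v$ through $p$ than $\z{out}_p$ events
with value $v$. The $k$th $\z{in}_p$ event with value $v$ is preceded by at least
$\min(k,N_p)$ imports of $v$ through $p$.
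\item[(L4)] Every history contains at most one $K$ letter, and contains each port
$p$ at most $N_p$ times.
\end{itemize}
A local trace is \emph{exact} if (L3) holds with $k$ in place of $\min(k,N_p)$
for all single-use ports. It is a \emph{local attack} if its run events form a
member of $\z{Bad}_i$.
\end{defn}

A direct induction shows that
\begin{equation}
\label{eq:generated}
\text{every value in a prefix of a local trace lies in $\gen{X}$,}
\end{equation}
where $X$ is the set of generators introduced in that prefix. In particular, a
non-static generator that occurs as a value has been introduced.

An \emph{export trace} is a local trace $\beta\cdot a$ whose last event $a$ is an
export. Its \emph{subject} is the slot of $a$, its \emph{result} is the history
of the subject, and its \emph{premises} are the members of $\hist(\beta)$.

\begin{defn}
A \emph{contract} for $N$ is a set $C$ of histories that satisfy (L4). Component
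$i$ \emph{honours} $C$ if
\begin{itemize}
\item[(H1)] every export trace of $i$ whose premises lie in $C$ has its result in
$C$, and
\item[(H2)] there is no local attack $\beta$ of $i$ with
$\hist(\beta)\subseteq C$.
\end{itemize}
\end{defn}

By (L4), every contract is finite. Honouring it is a safety property of a single
component, in an environment that runs one finite automaton for each slot. The
roles, signatures and equations of the other components play no part in it.

\begin{exmp}
Consider $P$ and $Q$ from the introduction, with one single-use port $p$, one
phase, and all static names public. Take $N_p=3$. Let $C$ contain
$(\z{nonce},p)$, $(\z{nonce},p,p)$, and all histories whose only letter is a $K$
letter. Then $P$ honours $C$, since it passes each nonce at most twice and does
not send it. Also $Q$ honours $C$, since it does not reveal a nonce that it
receives at most twice. Thresholds $1$ and $2$ would let all three roles of $Q$
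use $c$.
\end{exmp}

\subsection{Soundness}

Soundness holds for every system, every threshold and all attack sets.

\begin{thm}
\label{thm:sound}
If all components honour a contract $C$, then the system is secure.
\end{thm}
\begin{proof}
Let $\gamma$ be a trace. We insert transfers into it, each with the phase of the
preceding run event. After the first $\z{send}$ event with value $v$, say in
component $i$, insert a $K$ transfer of $v$ on every edge, directed away from $i$
and in order of distance from $i$. After each of the first $N_p$ events
$\z{out}_p$ with value $v$, insert a transfer of $v$ through $p$. Call the result
$\gamma^+$. Let $\beta_i$ consist of the run events of $i$ and the transfers on
its edges, with $\iota_i$ applied to all values. Its run events are well formed,
and it satisfies (L2)--(L4) by construction.

To prove (L1), let the \emph{home} of $v$ be $j$ if $v\in H_j$, or if $v$ is the
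value of a $\z{new}$ event of $j$ in $\gamma$. By (T1) a value has at most one
home. We show by induction along $\gamma^+$ that (L1) holds in all components,
that every non-static value $v$ transferred so far has a home, and that this
home and the edges crossed by $v$ form a subtree $T_v$.

Consider the first transfer of a non-static $v$ on an edge $e$, from $i$ to $j$.
The value $\iota_i(v)$ already occurs in $\beta_i$. If $v\in H_i$, then $i$ is its
home. Otherwise $\iota_i(v)$ is a generator, so by \eqref{eq:generated} it has
been introduced in $\beta_i$, by a $\z{new}$ event or by an import. In each case
$v$ has a home and $i$ is a vertex of $T_v$. Since $e$ is not an edge of $T_v$ and
the system is a tree, $j$ is not a vertex of $T_v$. Thus $j$ is not the home of
$v$, and $v$ has not crossed any edge at $j$. So $\iota_j(v)$ is a generator, no
$\z{new}$ event of $j$ ever creates it, and no earlier import has introduced it.
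Together with (T1), this completes the induction. Each $\beta_i$ is therefore a
local trace.

The maps $\iota_i$ are injective and preserve sorts, so a slot has the same
history at both ends of its edge. Every transfer in $\gamma^+$ is an export of
some component. Hence (H1) and induction along $\gamma^+$ give
$\hist(\beta_i)\subseteq C$ for all $i$. The run events of $\beta_i$ are the view
of $i$, which by (H2) is not in $\z{Bad}_i$.
\end{proof}

\subsection{Choosing the threshold}

A local trace that is not exact uses inputs that were never supplied. The next
lemma says that, for a suitable threshold, it gains nothing by doing so.

\begin{lem}
\label{lem:threshold}
Every system has a threshold $N$ such that the following holds for each
component.
\begin{enumerate}
\item For every export trace $\beta$ there is an exact export trace with the same
result, whose premises are among those of $\beta$.
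\item For every local attack $\beta$ there is an exact local attack $\beta'$ with
$\hist(\beta')\subseteq\hist(\beta)$.
\end{enumerate}
\end{lem}
\begin{proof}
The single-use ports orient some edges of a tree, so they form no directed
cycle. We may therefore treat the components one by one, in such an order that
$N_p$ is already fixed for all ports leaving $i$ when we treat $i$. Call the
single-use ports entering $i$ \emph{counted}. We have to choose $N_p$ for these.
An \emph{unbounded trace} is a local trace of $i$ with $N_p=\infty$ for the
counted ports. Such a trace is exact.

The \emph{skeleton} of a history consists of its sort, its first letter in each
phase, and all its letters that are not counted ports. Only finitely many
skeletons occur in unbounded traces. Write a history as
\[
  h=\sigma\,a_1w_1\,a_2w_2\cdots a_mw_m,
\]
where $\sigma a_1\cdots a_m$ is the skeleton. The \emph{block} $w_k$ consists of
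counted ports and has the phase of $a_k$. For a counted port $p$, let
$\#_{p,k}(h)$ be the number of its occurrences in $a_1w_1\cdots a_kw_k$. Put
$h\le h'$ if the skeletons are equal and $\#_{p,k}(h)\le\#_{p,k}(h')$ for all $p$
and $k$. By Dickson's lemma this is a well-quasi-order.

The \emph{profile} of an export trace is $(h,G)$, where $h$ is its result and $G$
is the set of final histories of its other slots. The profile of a local attack
is $(\bot,G)$, where $G$ is the set of final histories of all its slots. Put
$(h,G)\le(h',G')$ if $h\le h'$ or $h=h'=\bot$, and every member of $G$ is below
some member of $G'$. By Higman's lemma~\cite{Higman} this is again a
well-quasi-order. So there is a finite set $W$ of unbounded export traces and
attacks such that the profile of every unbounded export trace or attack is above
that of a member of $W$. For the counted ports, choose $N_p$ larger than the
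length of every member of $W$.

Now let $\beta$ be an export trace or a local attack for $N$. For each counted
$p$ and each value imported $N_p$ times through $p$, insert $|\beta|$ further
copies of the last such import directly after it. This gives an unbounded trace
$\beta^\infty$ with the same run events, in which a final history $g'$ of $\beta$
becomes a history $g'^\infty$ with the same skeleton. Each count
$\#_{p,k}(g')$ equals either $\#_{p,k}(g'^\infty)$ or $N_p$.

Take $\delta\in W$ with profile below that of $\beta^\infty$. For each slot of
$\delta$, with final history $g$, we obtain a slot of $\beta$ with final history
$g'$ such that $g\le g'^\infty$. For export traces, the subject corresponds to the
subject and the other slots correspond to other slots. All counts of $g$ are
below $N_p$, so in fact $g\le g'$.

For each slot of $\delta$, delete its transfers outside the skeleton, and insert
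the $k$th block of $g'$, as imports of the same value, directly after its $k$th
skeleton transfer. Call the result $\beta'$. The run events, exports, $K$
transfers and first transfers of slots are unchanged, and phases still do not
decrease. The number of imports of a value through a port that precede a given
run event has not decreased, because $g\le g'$. Each slot now has exactly the
history $g'$. Hence $\beta'$ is an exact local trace for $N$.

If $\beta$ is a local attack, then so is $\beta'$, and
$\hist(\beta')\subseteq\hist(\beta)$. If $\beta$ is an export trace, the last
block of its result is empty. So $\beta'$ still ends with the export on its
subject, and has the same result as $\beta$. Its premises are the proper prefixes
of this result and the prefixes of the other histories $g'$, and these are all
premises of $\beta$.
\end{proof}

\subsection{Completeness}

A component has \emph{fresh outputs} if, in its local traces for any threshold,
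no $\z{out}$ event has a ground opaque value. This holds if only nonces are
passed, as in~\cite{ACGMMR}. It also holds if each passed key is a free hash
function applied to a nonce and any other data.

\begin{thm}
\label{thm:main}
Consider a system that satisfies one of the following conditions.
\begin{itemize}
\item[(A)] No role has a disequality test, and all attack sets are positive.
\item[(B)] All components have fresh outputs, and all attack sets are stable.
\end{itemize}
Let $N$ be a threshold given by Lemma~\ref{lem:threshold}. Then the system is
secure if and only if some contract for $N$ is honoured by all components.
\end{thm}

The difficulty is that a contract forgets all relations between different
values. A local attack may combine histories that no single execution of a
neighbour is known to produce together. We therefore serve each slot by its own
copy of an execution of the neighbour. These copies need inputs in turn, and we
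obtain a tree of executions.

\begin{proof}
One direction is Theorem~\ref{thm:sound}. For the other, we construct the least
contract that satisfies (H1), and turn a violation of (H2) into an attack on the
system.

\medskip\noindent\emph{The least contract.}
Let $C_0=\emptyset$. Let $C_{r+1}$ consist of $C_r$ and the results of all export
traces, of any component, whose premises lie in $C_r$. Then $C=\bigcup_rC_r$ is a
contract that satisfies (H1) for all components. The \emph{rank} of $h\in C$ is
the least $r$ with $h\in C_r$.

By Lemma~\ref{lem:threshold} we can choose for each $h\in C$ a \emph{witness}: an
exact export trace with result $h$ whose premises have smaller rank. It belongs
to the component that exports the last letter of $h$. If $h$ has sort
$\z{opaque}$ and its only letter is a $K$ letter, we make a particular choice. We
let the intruder roles send a non-ground opaque value and then export it, which
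needs no premises.

Suppose that (H2) fails for a component $i_0$. By Lemma~\ref{lem:threshold},
$i_0$ has an exact local attack $\alpha$ with $\hist(\alpha)\subseteq C$.

\medskip\noindent\emph{The tree of witnesses.}
We build a tree whose nodes $u$ carry exact local traces $\beta_u$ of components
$i(u)$. The root carries $\alpha$ and has no subject. Let $(e,v)$ be a slot of a
node $u$, other than its subject, whose history contains an import. Let $h$ be
the prefix of this history that ends with the last import. Then $h\in C$, and its
witness belongs to the component at the other end of $e$. Give $u$ a child that
carries a copy of this witness, with new run identifiers. We say that $(e,v)$ is
\emph{linked} to the subject of the child, and we identify the transfers that
spell $h$ in these two slots.

Every slot belongs to at most one link, and linked values have the same sort.
Every import is identified with exactly one export, and every export with at most
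one import. Below the root, each $h$ used at a node is a premise of that node, so
ranks decrease strictly along every branch. The tree is therefore finite.

The events of all nodes, with these identifications, have a linear order that
extends the order of every $\beta_u$. To see this, add the nodes one at a time,
parents first. A new node shares with the previous nodes only the transfers of
one link, which are ordered in the same way on both sides. Two finite linear
orders that agree on their intersection have a common linear extension. Finally,
sort the events by phase, keeping the order within each phase. This preserves the
order of every $\beta_u$.

\medskip\noindent\emph{The trace.}
Along this order we define $\Sigma_{i(u)}$-homomorphisms $\varphi_u$ into $A$ that
fix $S$. By \eqref{eq:generated}, it suffices to define $\varphi_u(x)$ when the
generator $x$ is introduced in $u$. If $x$ is introduced by a $\z{new}$ event, let
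$\varphi_u(x)$ be a nonce that has not been used before. If it is introduced by
an import, identified with an export of $v'$ in $u'$, put
$\varphi_u(x)=\varphi_{u'}(v')$. The right-hand side is already defined, by
\eqref{eq:generated}.

These maps send nonces to nonces, since links preserve sorts. Linked values have
equal images, because either both are the same static name or the first transfer
of the link introduces one of them.

Let $\gamma$ be the sequence of all run events, with $\varphi_u$ applied to those
of $u$. It satisfies (T1), and all its equality tests and nonce tests hold.

If $v$ is sent in $u$ or imported there with a $K$ letter, then $\varphi_u(v)$ has
been sent in $\gamma$ by that time. This follows by induction, since such an
import is identified with a $K$ export of a value with the same image, to which
(L2) applies. A further use of (L2) gives (T2).

An $\z{in}_p$ event is preceded by an import of its value through $p$. This import
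is identified with an export, which is preceded by an $\z{out}_p$ event with the
same image. If $p$ is single-use, fix a prefix of the linear order and an element
$c\in A$, and count the events whose values have image $c$. By exactness there
are at most as many $\z{in}_p$ events as imports through $p$. There are at most as
many imports as exports, and by (L3) at most as many exports as $\z{out}_p$
events. This gives (T3).

\medskip\noindent\emph{Case (A).}
There are no other tests, so $\gamma$ is a trace. The view of $i_0$ is obtained
from the run events of $\alpha$ by applying
$\iota_{i_0}\circ\varphi_{\z{root}}$, which extends to a substitution, and
inserting further runs. Since $\z{Bad}_{i_0}$ is positive, the system is not
secure.

\medskip\noindent\emph{Case (B).}
Here we must show that the maps $\varphi_u$ cause no harmful coincidences.

First, the subject of a witness never has a ground opaque value. By (L1), the
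first transfer of such a subject would be an export, as is its last. By fresh
outputs and (L3), all its exports would have $K$ letters. By (L4) its history
would then have a single letter, and for these histories we chose non-ground
values.

Call a generator introduced in $u$ \emph{inherited} if it is introduced by the
link to the parent of $u$, and \emph{proper} otherwise. A node has at most one
inherited generator, and the root has none. We prove the following by induction
along the linear order, for all generators introduced so far.
\begin{itemize}
\item[(i)] If $x$ is a placeholder introduced in $u$, then $\varphi_u(x)\in H_j$
for some $j\neq i(u)$.
\item[(ii)] If $x$ is a proper generator of $u$, $x'$ is introduced in $u'$,
$i(u)=i(u')$ and $\varphi_u(x)=\varphi_{u'}(x')$, then $(u,x)=(u',x')$.
\end{itemize}
Together these imply that $\varphi_u$ maps the generators introduced so far
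injectively to non-static generators of the $\Sigma_{i(u)}$-algebra $A$. The facts
of Section~\ref{sec:messages} then apply to $\varphi_u$.

Define the \emph{origin} of a generator $x$ introduced in $u$ as follows. If $x$
is introduced by $\z{new}$, its origin is $(u,x)$. Otherwise it is introduced by
the first export of some $v'$ in an adjacent node $u'$. If $v'$ is not a
generator, the origin is $(u',v')$. If it is, the origin is that of $v'$ in $u'$.
If $(w,v)$ is the origin, then $\varphi_u(x)=\varphi_w(v)$.

Two consecutive steps of this recursion use different edges of the system. Indeed,
on one edge the first transfer of the intermediate value is an import, and on the
other it is an export. So the steps follow the unique simple path from $i(w)$ to
$i(u)$. Since a slot belongs to at most one link, the origin $(w,v)$ and the
component $i(u)$ determine $(u,x)$.

If $x$ is a placeholder, then $v$ is not a generator and the path is not empty.
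The induction hypothesis for $w$ gives $\varphi_w(v)\in H_{i(w)}$, and
$i(w)\neq i(u)$. This proves (i).

For (ii), it suffices to show that the origins $(w,v)$ of $x$ and $(w',v')$ of
$x'$ are equal. If the common image is a nonce, this holds because distinct
$\z{new}$ events were given distinct nonces. Otherwise $x$ and $x'$ are
placeholders, and the common image lies in both $H_{i(w)}$ and $H_{i(w')}$. Hence
$i(w)=i(w')$.

As $x$ is proper, it comes from the subject of a child of $u$. The first transfer
of this subject is an export, so the child has no inherited generator. Repeating
this argument down to the origin, we find that $v$ is the value of the subject of
$w$, and that all generators of $w$ are proper. In particular $v$ is not ground.
Take $y\in\supp(v)$. Then $\varphi_w(y)$ belongs to the support of the common
image in the $\Sigma_{i(w)}$-algebra $A$, so it equals $\varphi_{w'}(y')$ for some
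$y'\in\supp(v')$. Both $y$ and $y'$ were introduced before the later of $x$ and
$x'$. The induction hypothesis gives $w=w'$, and injectivity of $\varphi_w$ gives
$v=v'$. This proves (ii).

It follows that every $\varphi_u$ is injective on the subalgebra generated by $S$
and the generators introduced in $u$. So the disequality tests hold as well, and
$\gamma$ is a trace. On the values of $\alpha$, the map
$\iota_{i_0}\circ\varphi_{\z{root}}$ agrees with a renaming. All generators of the
root are proper. By (ii), the values that other nodes contribute to the view of
$i_0$ therefore have supports disjoint from those contributed by the root. Since
$\z{Bad}_{i_0}$ is stable and closed under renamings, the system is not secure.
\end{proof}

\subsection{Long chains}

A \emph{local query} names one component and a set $C$ of histories on its edges.
It asks either whether (H2) holds, or whether a given history is the result of an
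export trace with premises in $C$.

\begin{cor}
\label{cor:queries}
Consider a system of $n$ components that satisfies (A) or (B) and has only
reusable ports. Suppose each component has at most $d$ neighbours and each edge
has at most $b$ possible histories. Then at most $n(db+1)^2$ local queries decide
whether the system is secure.
\end{cor}
\begin{proof}
There is only one threshold. Compute the least contract by adding one history at
a time. The part of the contract that concerns a given component takes at most
$db+1$ values, and for each of them we ask at most $db$ queries about results. One
more query per component tests (H2). By the proof of Theorem~\ref{thm:main}, the
system is secure exactly when all these final tests succeed.
\end{proof}

The number $b$ is bounded in terms of $|S|$, $F$ and the number of ports on an
edge. It does not depend on the length or number of the roles. With single-use
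ports, the same procedure can be run for one threshold after another, and it
eventually proves every secure system that satisfies (A) or (B) to be secure.
Local queries are undecidable in general, as is the verification of a single
protocol~\cite{DLMS}. The corollary says that answers to them are all that is
needed.

Next, fix a finite set of reusable ports to be used on every edge of a chain. Let
$P$ and $R$ be components for the two ends, and let $\mathcal L$ be a finite
library of components for the inner positions, all with their attack sets. A word
$Q_1\cdots Q_m$ over $\mathcal L$ determines the chain $P\cdot Q_1\cdots Q_m\cdot
R$, in which each position has its own copy of its signature.

\begin{cor}
\label{cor:regular}
Suppose that $P$, $R$ and the members of $\mathcal L$ all satisfy (A), or all
satisfy (B). Let $b$ be the number of possible histories on an edge. Then the
words that determine secure chains are accepted by a nondeterministic automaton
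with $2^b$ states. In particular, if all chains with $m<2^{2^b}$ are secure, then
all chains are secure.
\end{cor}
\begin{proof}
The states are the sets of histories on one edge. A state is initial if $P$
honours it, and final if $R$ honours it. There is a transition labelled $Q$ from
$C$ to $C'$ if $Q$ honours the contract with $C$ on its left edge and $C'$ on its
right edge. Accepting runs are exactly the contracts honoured by the whole chain,
so Theorem~\ref{thm:main} applies. The complement of the language has a
deterministic automaton with $2^{2^b}$ states, which gives the last statement.
\end{proof}

\section{Limits of compositional reasoning}
\label{sec:limits}

\subsection{Passing two values}

We now let ports carry two values, using events $\z{out}_p(t,t')$ and
$\z{in}_p(x,y)$. All ports in this subsection are reusable. Traces and local
traces are defined as before, with uses of a port counted for each pair of
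values. An import introduces those of its non-static values that have not occurred
in an earlier transfer on its edge.

To make the negative result strong, we allow far more general contracts. Consider
a system of two components. The \emph{interface trace} of a local trace is its
sequence of transfers, with each value replaced by its sort and the index of its
first occurrence. A \emph{trace contract} is an arbitrary set $D$ of interface
traces. A local trace \emph{conforms} to $D$ if all non-empty prefixes of its
interface trace lie in $D$. A component \emph{honours} $D$ if its exports preserve
conformance and none of its local attacks conforms. A trace contract can thus
express any condition on the order of the transfers and the equalities between
their values. The finite contracts of Section~\ref{sec:reasoning} are decidable
conditions of this kind.

\begin{thm}
\label{thm:two}
There are finite protocols $P,Q,P_0,I$ that satisfy (A) and pass pairs of nonces,
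such that the following holds.
\begin{enumerate}
\item The chain $P\cdot Q$ is secure, but no decidable trace contract is honoured
by both $P$ and $Q$.
\item It is undecidable, given $m$, whether the chain $P_0\cdot I^m\cdot Q$ is
secure.
\end{enumerate}
\end{thm}
\begin{proof}
There are two disjoint recursively enumerable sets that no decidable set
separates~\cite{Rogers}. Fix a deterministic counter machine $M$~\cite{Minsky}
that halts in state $\z{acc}$ on the first set, halts in state $\z{rej}$ on the
second, and does not halt otherwise. It starts in state $q_0$ with the input in
its first counter.

Each of $P$ and $Q$ has its own private symbols $\z{zero}$, $\z{num}$, $\z{succ}$
and $\z{conf}_q$, one for each state $q$, with private projections. We call terms
headed by these symbols \emph{records}. Like ciphertexts under a secret key, they
can be replayed but not opened or forged. The only public symbol of each component
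is a free hash function. Reading a record abbreviates a $\z{read}$ event followed
by projections and equality tests. Both $P$ and $Q$ contain the roles
\begin{align*}
 &\z{read}(\z{num}(x))\cdot\z{new}(y)\cdot\z{send}(\z{succ}(x,y))\cdot
   \z{send}(\z{num}(y)),\\
 &\z{read}(\z{num}(w))\cdot\z{read}(\z{zero}(z))\cdot
   \z{send}(\z{conf}_{q_0}(w;w,z,\dots,z)).
\end{align*}
They also contain a role for each transition of $M$, from $q$ to $q'$ on counter
$k$. It reads $\z{conf}_q(w;\bar x)$. It then reads $\z{succ}(x_k,y)$ for an
increment, $\z{succ}(y,x_k)$ for a decrement, or $\z{zero}(x_k)$ for a zero test, in
which case $y=x_k$. Finally it sends $\z{conf}_{q'}(w;\bar x')$, where $\bar x'$ is
$\bar x$ with $y$ in position $k$.

There are three ports $\z{root}$, $\z{next}$ and $\z{mark}$, directed from $P$ to
$Q$. The remaining roles of $P$ are
\begin{align*}
 &\z{new}(z)\cdot\z{send}(\z{zero}(z))\cdot\z{send}(\z{num}(z))\cdot
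   \z{out}_{\z{root}}(z,z),\\
 &\z{read}(\z{succ}(x,y))\cdot\z{out}_{\z{next}}(x,y),\\
 &\z{read}(\z{conf}_{\z{acc}}(w;\bar x))\cdot\z{out}_{\z{mark}}(w,w),
\end{align*}
and those of $Q$ are
\begin{align*}
 &\z{in}_{\z{root}}(z,z')\cdot\z{send}(\z{zero}(z))\cdot\z{send}(\z{num}(z)),\\
 &\z{in}_{\z{next}}(x,y)\cdot\z{send}(\z{succ}(x,y))\cdot\z{send}(\z{num}(y)),\\
 &\z{in}_{\z{mark}}(w,w')\cdot\z{read}(\z{conf}_{\z{rej}}(w;\bar x))\cdot
   \z{claim}_{\z{fail}}(w).
\end{align*}
The attacks on $Q$ are the sequences that contain $\z{claim}_{\z{fail}}$. All other
attack sets are empty.

In a trace of $P\cdot Q$, give each nonce $z$ created as above \emph{depth} $0$, and
give the nonce $y$ created after reading $\z{num}(x)$ the depth of $x$ plus one. By
induction along the trace, all values in records and on ports are nonces with a
depth, and the following holds. The values in $\z{zero}$ and $\z{root}$ have depth
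$0$. In $\z{succ}(x,y)$ and $\z{next}(x,y)$, the depth of $y$ is that of $x$ plus
one. If $\z{conf}_q(w;\bar x)$ is sent, then on the depth of $w$ as input, $M$
reaches $q$ with the depths of $\bar x$ in its counters. If $w$ is passed through
$\z{mark}$, then $M$ accepts its depth. An attack would need an input that $M$ both
accepts and rejects. So $P\cdot Q$ is secure.

For distinct nonces $z_0,\dots,z_m$, let $\tau_m$ be the interface trace of
\[
 \z{root}(z_0,z_0)\cdot\z{next}(z_0,z_1)\cdots\z{next}(z_{m-1},z_m)\cdot
 \z{mark}(z_m,z_m).
\]
Let $D$ be honoured by $P$ and $Q$, and let $Z$ be the set of $m$ such that all
non-empty prefixes of $\tau_m$ lie in $D$.

Suppose $M$ accepts $m$. Then $P$ can create a sufficiently long sequence of
successors $z_0,z_1,\dots$, simulate $M$ with $w=z_m$, and make exactly the
transfers of $\tau_m$. These are all exports, so $m\in Z$. Suppose $M$ rejects $m$.
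Then $Q$ can import the transfers of $\tau_m$, extend the sequence of successors
with its own nonces, simulate $M$ with $w=z_m$, and reach $\z{claim}_{\z{fail}}$.
This local attack does not conform, so $m\notin Z$. Thus $Z$ separates the two
sets. Hence $Z$ is undecidable, and so is $D$. This proves the first statement.

For the second, put the same three ports on every edge. Let $P_0$ have the role
$\z{new}(z)\cdot\z{out}_{\z{root}}(z,z)\cdot\z{out}_{\z{mark}}(z,z)$. Let $I$ have two
roles that forward $\z{root}$ and $\z{next}$ from its left edge to its right edge,
and the role
\[
 \z{in}_{\z{mark}}(x,x')\cdot\z{new}(y)\cdot\z{out}_{\z{next}}(x,y)\cdot
 \z{out}_{\z{mark}}(y,y).
\]
Give this $y$ the depth of $x$ plus one. The invariant above still holds, except
that a nonce that reaches $Q$ through $\z{mark}$ in $P_0\cdot I^m\cdot Q$ now has
depth exactly $m$. So an attack implies that $M$ rejects $m$. Conversely,
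$P_0\cdot I^m$ can supply $Q$ with the inputs listed in $\tau_m$, so there is an
attack if $M$ rejects $m$. The set of rejected inputs is undecidable, since it
would otherwise be a decidable separator.
\end{proof}

In this construction the components share no keys, no passed value is ever
revealed, and inputs flow in one direction only. The obstacle is that pairs of
nonces can describe a graph. Packing the two values into one tuple does not
contradict Theorem~\ref{thm:main}: the tuple is opaque to the receiver, which can
derive keys from it but cannot take it apart.

\subsection{Other hypotheses}

Two further hypotheses of Theorem~\ref{thm:main} cannot be dropped.

\begin{exmp}
Suppose single-use ports could cross an edge in both directions. Let $P$ and $Q$
have the roles
\begin{align*}
 P:\quad&\z{new}(c)\cdot\z{out}_{\z{root}}(c)\cdot
   \bigl(\z{out}_{\z{next}}(c)\cdot\z{in}_{\z{ack}}(c)\bigr)^m\cdot
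   \z{out}_{\z{mark}}(c) &&(m\text{ even}),\\
 Q:\quad&\z{in}_{\z{root}}(c)\cdot
   \bigl(\z{in}_{\z{next}}(c)\cdot\z{out}_{\z{ack}}(c)\bigr)^m\cdot
   \z{in}_{\z{mark}}(c)\cdot\z{claim}_{\z{fail}}(c) &&(m\text{ odd}).
\end{align*}
All ports are single-use, and a repeated input of $c$ abbreviates an input and an
equality test. Apart from its creator, at most one run holds $c$. That run reaches
its claim only if both runs make equally many rounds, so the system is secure. But
fix any threshold, and omit the transfers that exceed it. For all large $m$, even
or odd, the slot of $c$ then has the same history. By (H1), applied alternately to
$P$ and $Q$, every contract honoured by both contains all prefixes of this history.
So (H2) fails for $Q$.
\end{exmp}

\begin{exmp}
Fresh outputs are needed in (B). Let $P$ always output the same ground compound
term through $p$, and let an attack on $Q$ consist of two runs with different
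inputs. This attack set is stable and the system is secure. But a contract honoured
by $P$ contains $(\z{opaque},p)$, and so allows $Q$ to import two different
placeholders.
\end{exmp}

\section{Related Work}
\label{sec:related}

\subsection{Composition theorems}

Our starting point is~\cite{ACGMMR}. We take from it chaining through one
parameter, the two ways of using an output, and properties that concern a single
component. Its three preconditions on inputs constrain each value separately, and
contracts generalize them in this respect. That paper also derives
synchronization of a whole chain from synchronization and data agreement of its
parts. We treat only claims of the parts, evaluated in the composed system.

Guttman and Thayer~\cite{GT} proved that disjoint encryption makes parallel
composition safe, and Cortier and Delaune~\cite{CD} gave a composition theorem
based on tags. Ciob\^ac\u{a} and Cortier~\cite{CC} treated sequential composition
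over arbitrary disjoint theories. Our treatment of foreign terms as atoms follows
their idea. Arapinis, Cheval and Delaune~\cite{ACD} added else branches and
equivalence properties. Both papers compare the composed protocol with a version
in which nothing is shared, and require that shared keys are not revealed. Hess,
M\"odersheim and Brucker~\cite{HMB} allow shared databases and declassification of
shared secrets. Cremers, Pallas and Peltonen~\cite{CPP} prove a composition
theorem under dynamic corruption and apply it to forward secrecy of TLS~1.3.

These results cover several things that ours do not, among them equivalence
properties, shared untagged tupling and shared mutable state. What we add is the
converse direction: under (A) or (B), \emph{every} secure system has a modular
proof with a finite interface, however its shared values are duplicated or
revealed.

Completeness occurs in other senses in the literature. Santiago et
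al.~\cite{SEMM} prove that an implementation of sequential composition in
Maude-NPA is sound and complete for its semantics, but the tool analyses the
composed protocol. Mittal and Thakkar~\cite{MT} characterize when the weakest trust
assumptions of a parallel composition are the combination of those of its parts.
Their condition refers to the minimal attacks on the composition.

\subsection{Protocol Composition Logic}

PCL~\cite{PCL} composes protocols through preconditions, postconditions and
invariants, and passes any number of parameters. The authors of~\cite{ACGMMR}
contrast its generality with the ease of automating their own approach.
Theorems~\ref{thm:main} and~\ref{thm:two} give one precise form of this contrast.
With one parameter, a finite list of histories suffices as the assertion between
two protocols. With two, even arbitrary decidable assertions about the passed
values do not suffice. This is not an incompleteness theorem for PCL itself,
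whose invariants may also mention the internal actions of a protocol.

\subsection{Related theoretical results}

The circular argument behind Theorem~\ref{thm:sound} is the usual one of
assume-guarantee reasoning~\cite{MC,AL}. Complete rules of this kind are
known~\cite{NT}, but their auxiliary assertions may be as complex as the
components. Our contracts are finite although the components are infinite-state
and may simulate arbitrary machines.

Serving each demand by a new copy of an execution is familiar from parameterized
verification~\cite{GS}. Tree-shaped models likewise arise for existential rules
whose premise and conclusion share one variable~\cite{BLMS}. Well-quasi-orders
were used to obtain regular separators for well-structured transition systems
in~\cite{CLMMKS}. The encoding of numbers as sequences of nonces in
Theorem~\ref{thm:two} is standard in undecidability proofs for
protocols~\cite{DLMS}.

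\section{Conclusion}
\label{sec:conclusion}

For the systems and properties of Theorem~\ref{thm:main}, nothing is lost by
verifying one component at a time. If the composition is secure, a finite list of
histories proves it. If it is not, the least contract yields local traces that
assemble into an actual attack. As soon as two values are passed together, there
are secure compositions that no decidable interface can justify. For a designer,
this is a reason to pass a single master secret between subprotocols and to let
the receiver derive its keys from it.

Several questions remain open. We have modelled tags by disjoint signatures, and
have not proved completeness for components that share function symbols. We have
not treated equivalence properties, or claims that relate the events of several
components. Lemma~\ref{lem:threshold} gives no bound on the threshold, and it would
be useful to have one for common classes of protocols. Finally, the number of
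possible histories grows quickly with the number of ports. How large the least
contract is for deployed protocols can only be learned from an implementation.

\end{document}
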